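# HJB equations and stochastic control on arbitrary open sets of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove existence and uniqueness of mild solutions, continuously differentiable in space, for semilinear Hamilton–Jacobi–Bellman (HJB) equations with Dirichlet data on an arbitrary open subset of a Hilbert space. The set may depend on time. The data are bounded and measurable, and the Hamiltonian is Lipschitz in the unknown and its full gradient. The Ornstein–Uhlenbeck part satisfies a standard trace condition and has a smoothing rate integrable against $\sqrt{\log(1/t)}$, for instance $t^{-\delta}$ with $\delta<1$. This extends a theorem of Calvia, Cappa, Gozzi and Priola on half-spaces with a reflection symmetry. The proof rests on an integral gradient estimate whose constant is independent of the domain. This estimate can fail if the square root of the logarithm is replaced by a smaller power. For exit time control problems with bounded coefficients satisfying the usual continuity assumptions, we identify the solution with the value function and characterize the optimal controls.

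*AMS 2020:* 35R15, 47D07, 49L12, 49L20, 93E20.

## 1. Introduction

In an exit time problem the controller acts only while the state remains in a prescribed set. If the state solves a stochastic evolution equation with additive noise in a Hilbert space $H$, dynamic programming leads to

$$
\begin{cases}
v_t+\frac12\operatorname{Tr}[QD^2v]+\langle x,A^*Dv\rangle+F(t,x,v,Dv)=0&\text{in }\mathcal O,\\
v=\psi&\text{outside }\mathcal O.
\end{cases}\tag{1.1}
$$

Here $\mathcal O\subset[0,T)\times H$, and $\psi$ contains both the terminal and the lateral datum. Optimal feedbacks are functions of $Dv$, so one looks for solutions that are differentiable in $x$.

On the whole space such solutions are provided by the theory of mild solutions (see Fabbri, Gozzi and Święch [11, Chapter 4]). The more recent regularity results of de Feo, Święch and Wessels [10], and of Bolli and Ferrari [2] for optimal stopping, are also set on the whole space. For linear Dirichlet problems, interior regularity is due to Da Prato, Goldys and Zabczyk [5] and Talarczyk [13]. Priola [12] obtained estimates up to the boundary in special half-spaces. Da Prato and Lunardi [6] developed an $L^2$ theory. They point out that the known pointwise estimates are very singular near the boundary, and that even spheres and hyperplanes can contain irregular points.

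For the semilinear problem, the closest and strongest result we know is that of Calvia, Cappa, Gozzi and Priola [3, Theorem 3.3]. It treats zero lateral data on a half-space whose normal is an eigenvector of $A$, $A^*$ and $Q$, with $Q$ of trace class and commuting with $e^{tA}$. Odd reflection then gives a global gradient bound for the killed semigroup, and this bound drives a fixed point argument. Such a bound can fail even in a half-plane (Wang [14]). If $F$ depends on the gradient only through $Q^{1/2}Dv$, one can turn to backward equations with random terminal time (Darling and Pardoux [9]) and use the Itô isometry. That does not control the full gradient unless $Q$ has a bounded inverse.

Our purpose is to solve (1.1), and the associated control problem, without any assumption on the open set $\mathcal O$.

### 1.1. Methodology and main results

We assume the trace condition of [3] and a weaker form of its smoothing condition (Hypothesis 2.1). We take $F$ Lipschitz in $(v,Dv)$, with $F(\cdot,0,0)$ and $\psi$ bounded.

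Theorem 3.3 states that (1.1) has exactly one bounded mild solution with locally bounded gradient. The gradient is continuous in $\mathcal O$ and

$$
\sup_{(t,x)\in\mathcal O}\mathbb E_{t,x}\int_t^\tau|Dv(s,X_s)|\,ds\le C\big(\|\psi\|_\infty+\|F(\cdot,0,0)\|_\infty\big).\tag{1.2}
$$

Here $X$ is the Ornstein–Uhlenbeck process, $\tau$ is its exit time, and $C$ does not depend on $\mathcal O$. The boundary datum is attained along almost every trajectory. Continuity at every boundary point cannot be expected, even when $F=0$.

The main new step is Proposition 2.6. We decompose a solution of the linear problem into dyadic increments along the free semigroup. By a telescoping identity, the increment at time scale $h$ has size $O(h)$ when integrated along the killed process. A Gaussian gradient inequality turns this into a summable bound on the gradients of the increments. That inequality is an elementary form of the isoperimetric gradient bound of Bakry and Ledoux [1]. Norms defined through a Green operator are classical for drift perturbations in finite dimension (see Cranston and Zhao [4]).

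Two further results explain the form of the theorem. For a smoothing rate $t^{-\delta}$, Theorem 4.1 shows that the global gradient bound of [3] holds on a half-space, for all $F$ and all terminal data, exactly when the normal is an eigenvector of $A^*$. Proposition 4.3 shows that the exponent $1/2$ of the logarithm in our hypothesis is optimal for (1.2).

Finally, Theorem 5.5 treats bounded drifts and costs under the continuity assumptions of [3], with a Borel exit cost. It shows that $v$ is the value function, whether or not an optimal control exists. The drift need not lie in the range of $Q^{1/2}$, so Girsanov's theorem is unavailable. We do not approximate by classical solutions as in [3, Section 4]. We prove a Dynkin formula up to the exit time directly.

### 1.2. Plan of the paper

- Section 2 develops the linear theory on an arbitrary open set.
- Section 3 proves the main result, Theorem 3.3.
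- Section 4 treats half-spaces and the sharpness of the smoothing hypothesis.
- Section 5 contains the verification theorem and an example.

## 2. Preliminaries

### 2.1. Notation and standing hypothesis

Let $H$ be a real separable Hilbert space, let $T>0$, and put $\Sigma=[0,T]\times H$. Points of $\Sigma$ are written $z=(t,x)$. A *domain* is any relatively open subset $\mathcal O$ of $[0,T)\times H$, not necessarily connected. Functions defined only on $\mathcal O$ are extended by zero.

We write $B_b$ and $C_b$ for bounded Borel and bounded continuous functions, and $D$ for the Fréchet gradient in $x$. We set
$$\|f\|_t=\sup\{|f(s,y)|:s\ge t\},\qquad \|f\|=\|f\|_0,$$
with $\|f\|_t=0$ for $t>T$.

The following is assumed everywhere except in Proposition 4.3.

**Hypothesis 2.1.** The operator $A$ generates a $C_0$-semigroup on $H$, and $Q$ is bounded, self-adjoint and nonnegative. With $Q_t=\int_0^te^{sA}Qe^{sA^*}ds$:

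(i) $\int_0^Ts^{-\gamma}\operatorname{Tr}[e^{sA}Qe^{sA^*}]\,ds<\infty$ for some $\gamma\in(0,1)$.

(ii) For $0<t\le T$ we have $\operatorname{Im}e^{tA}\subset\operatorname{Im}Q_t^{1/2}$ and $\|Q_t^{-1/2}e^{tA}\|\le\lambda(t)$, where $\lambda$ is nonincreasing and
$$\int_0^T\lambda(t)\sqrt{\log(eT/t)}\,dt<\infty.$$

Constants $C$ may depend on the objects in this hypothesis, and later on the Lipschitz constant of $F$ or the bound on the drift. They never depend on the domain.

Put $a=\gamma/2$ and, for $0<h\le T$,
$$\eta(h)=\int_0^h\lambda(r)\,dr,\qquad\omega(h)=\int_0^h\lambda(r)\sqrt{\log(eT/r)}\,dr.$$
Then $h\lambda(h)\le\eta(h)\le\omega(h)\to0$ as $h\to0$. With $h_j=2^{-j}h$, monotonicity gives

$$
\sum_{j\ge1}h_j\lambda(h_j)\le2\eta(h),\qquad
\sum_{j\ge1}h_j\lambda(h_j)\sqrt{\log(eT/h_j)}\le2\omega(h).\tag{2.1}
$$

### 2.2. The linear problem on an open set

Let $W$ be a cylindrical Wiener process on $H$. For a starting point $z=(t,x)$, indicated by writing $\mathbb P_z$ and $\mathbb E_z$, set
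$$X_s=e^{(s-t)A}x+\int_t^se^{(s-r)A}Q^{1/2}dW_r,\qquad Z_s=(s,X_s).$$
This is a continuous strong Markov process.

By the factorization formula [8, Section 5.3], the stochastic integral equals $c_a\int_t^s(s-r)^{a-1}e^{(s-r)A}\Xi_r\,dr$. Here $\Xi$ is a Gaussian process whose moments are bounded, by Hypothesis 2.1(i). Hölder's inequality with exponent $2/a$ therefore gives

$$
\mathbb E_z\sup_{t\le s\le(t+h)\wedge T}|X_s-e^{(s-t)A}x|^{2/a}\le Ch^2.\tag{2.2}
$$

Let $T_h\varphi(x)=\mathbb E_{0,x}\varphi(X_h)$. We use the following fact [7, Section 6.2]. For $\varphi\in B_b(H)$ and $0<h\le T$, the function $T_h\varphi$ is of class $C^1$, and

$$
\langle DT_h\varphi(x),k\rangle=\mathbb E_{0,x}[\varphi(X_h)\xi_k],\tag{2.3}
$$

where $\xi_k$ is a centered Gaussian variable with variance $|Q_h^{-1/2}e^{hA}k|^2$.

The free space-time semigroup and its potential are
$$S_hw(z)=\mathbb E_z[w(Z_{t+h});\,t+h<T],\qquad G_0w=\int_0^TS_rw\,dr.$$
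Define $I(p)=p\sqrt{\log(e/p)}$ for $0<p\le1$, with $I(0)=0$ and $I(p)=1$ for $p>1$. This function is concave and nondecreasing.

**Lemma 2.2.** *Let $w\in B_b(\Sigma)$ and $0<h\le T$.*

*(i) $|DS_hw(z)|\le\lambda(h)\,(S_h(w^2)(z))^{1/2}\le\lambda(h)\|w\|_{t+h}$.*

*(ii) If $|w|\le1$, then $|DS_hw|\le2\lambda(h)I(S_h|w|)$.*

*(iii) The functions $G_0w$ and $DG_0w=\int_0^TDS_rw\,dr$ are bounded and continuous on $\Sigma$.*

*Proof.* Part (i) follows from (2.3) and the Cauchy–Schwarz inequality.

For (ii), let $\xi$ be standard Gaussian, and let $\zeta$ satisfy $|\zeta|\le1$ and $p=\mathbb E|\zeta|>0$. With $c=\sqrt{2\log(e/p)}$,
$$\mathbb E|\zeta\xi|\le cp+\mathbb E[|\xi|;|\xi|>c]=\sqrt2\,I(p)+\sqrt{2/\pi}\,p/e\le2I(p).$$
Now use (2.3).

For (iii), let $\varphi\in B_b(H)$. Since $T_h\varphi=T_{h-\varepsilon}T_\varepsilon\varphi$ and $T_\varepsilon\varphi\in C_b(H)$, the function $T_h\varphi(x)$ is jointly continuous for $h>0$. Suppose $(h_n,x_n)\to(h,x)$ with $h>\varepsilon>0$, and put $\varphi_n=T_{h_n-\varepsilon}\varphi-T_{h-\varepsilon}\varphi$. By dominated convergence,
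$$|DT_\varepsilon\varphi_n(x_n)|^2\le\lambda(\varepsilon)^2T_\varepsilon(\varphi_n^2)(x_n)\to0.$$
Hence $DT_h\varphi(x)$ is jointly continuous too. Apply this in the formula $G_0w(t,x)=\int_t^TT_{s-t}[w(s,\cdot)](x)\,ds$. The range $s-t<\varepsilon$ contributes at most $\varepsilon\|w\|$ to the function and $\eta(\varepsilon)\|w\|$ to its gradient, so the claim follows. ∎

Fix a domain $\mathcal O$, and let $\tau=\inf\{s\ge t:Z_s\notin\mathcal O\}$. Note that $\tau\le T$. Define

$$
\begin{aligned}
R\psi(z)&=\mathbb E_z\psi(Z_\tau),& Gf(z)&=\mathbb E_z\int_t^\tau f(Z_s)\,ds,\\
K_hw(z)&=\mathbb E_z[w(Z_{t+h});\,t+h<\tau],\qquad& p_h(z)&=\mathbb P_z(\tau\le t+h).
\end{aligned}
$$

Then $(K_h)$ is a semigroup, $G=\int_0^\infty K_r\,dr$, and $p_h=1-K_h1$. A path that is outside $\mathcal O$ at some time in $[t+h,t+2h]$ has exited by time $t+2h$. Hence the Markov property gives

$$
S_hp_h\le p_{2h}.\tag{2.4}
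$$

**Definition 2.3.** A function $w\in B_b(\Sigma)$ *has source $f$ in $\mathcal O$* if $f$ is Borel and locally bounded on $\mathcal O$, $G|f|$ is finite everywhere, and $w=Rw+Gf$.

In this case the strong Markov property gives, for all stopping times $t\le\sigma\le\tau$,

$$
w(z)=\mathbb E_z\Big[w(Z_\sigma)+\int_t^\sigma f(Z_s)\,ds\Big].\tag{2.5}
$$

In particular $w$ has source $f$ in every smaller domain. For $g\in B_b(\Sigma)$, the function $G_0g$ has source $g$ in every domain.

### 2.3. A weight and some function spaces

We measure the distance to the boundary along the flow $e^{sA}$. Let $M_A=\sup_{s\le T}\|e^{sA}\|$ and $|x|_t=\sup_{0\le s\le T-t}|e^{sA}x|$. Then $|x|\le|x|_t\le M_A|x|$ and $|e^{sA}x|_{t+s}\le|x|_t$. Set

$$
d(t,x)=\inf\big\{(s-t)^a+|y-e^{(s-t)A}x|_s:\ (s,y)\in\Sigma\setminus\mathcal O,\ s\ge t\big\},\qquad\rho=d^{1/a}.
$$

We have $\rho(t,x)\le T-t$, and $\rho=0$ off $\mathcal O$. For $t\le t'$, the triangle inequality gives

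$$
d(t,x)\le d(t',x')+(t'-t)^a+M_A|x'-e^{(t'-t)A}x|.\tag{2.6}
$$

Moreover, $\rho$ is locally bounded away from zero in $\mathcal O$. Indeed, if $z_n\to z$ and $d(z_n)\to0$, strong continuity of $e^{sA}$ shows that $z$ is a limit of points of the closed set $\Sigma\setminus\mathcal O$.

For $\kappa\in\{0,1\}$ and $\beta\ge0$, define

$$
N_t^0(f)=\big\|G|f|\big\|_t,\qquad N_t^1(f)=N^0_t(f)+\|\rho f\|_t,\qquad
\|f\|_{\kappa,\beta}=\sup_{0\le t\le T}e^{-\beta(T-t)}N_t^\kappa(f).
$$

Let $\mathcal X^\kappa$ be the space of locally bounded Borel functions on $\mathcal O$ with $N_0^\kappa(f)<\infty$. Bounded functions satisfy $N_t^\kappa(f)\le2T\|f\|_t$.

A Cauchy sequence for $\|\cdot\|_{1,\beta}$ converges locally uniformly. By Fatou's lemma, $\mathcal X^1$ is therefore a Banach space. On $\mathcal X^0$ we only use $\|\cdot\|_{0,\beta}$ as a seminorm.

### 2.4. Regularization properties

We begin in the interior. For the homogeneous equation, interior differentiability goes back to [5, 13]. We need a version with a source and with uniform constants.

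**Proposition 2.4.** *Let $w$ have source $f$ in $\mathcal O$. Then $Dw$ exists in $\mathcal O$, both $w$ and $Dw$ are continuous there, and $DS_hw\to Dw$ locally uniformly as $h\to0$. At every $z=(t,x)\in\mathcal O$ and for $0<h\le T$,*

$$
\begin{aligned}
\rho\,|w-S_hw|&\le Ch\,(\|w\|_t+\|\rho f\|_t),\\
\rho\,|Dw-DS_hw|&\le C\eta(h)(\|w\|_t+\|\rho f\|_t).
\end{aligned}\tag{2.7}
$$

*If $f=0$, then also $|w-S_hw|\le C(h/\rho)^2\|w\|$ in $\mathcal O$.*

*Proof.* Fix $z\in\mathcal O$ and consider the tube
$$\mathcal U=\{(s,y):t\le s<T,\ (s-t)^a+M_A|y-e^{(s-t)A}x|<d(z)/2\},$$
which is open in $[t,T)\times H$. By (2.6), $d>d(z)/2$ on $\mathcal U$. Thus $\mathcal U\subset\mathcal O$, and $|f|\le m:=2^{1/a}\|\rho f\|_t/\rho(z)$ on $\mathcal U$.

Define $q_r$ like $p_r$, with $\mathcal U$ in place of $\mathcal O$. If $r^a\le d(z)/4$, the process started at $z$ can leave $\mathcal U$ by time $t+r$ only if its stochastic convolution reaches norm $d(z)/(4M_A)$. So (2.2) gives
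$$q_r(z)\le C(r/\rho(z))^2.$$
For larger $r$ this is trivial after increasing $C$.

Apply (2.5), stopping after time $r$ or at the exit from $\mathcal U$, whichever comes first. We get
$$|w-S_rw|\le rm+2\|w\|_t\,q_r\qquad\text{on }[t,T]\times H.$$
Evaluating at $z$ proves the last assertion. Since $q_r\le\sqrt{q_r}$, it also proves the first line of (2.7).

As in (2.4), $S_r(q_r^2)\le S_rq_r\le q_{2r}$. Lemma 2.2(i), applied to $w-S_rw$, now yields

$$
|DS_rw-DS_{2r}w|(z)\le\lambda(r)\Big(rm+2\|w\|_t\sqrt{q_{2r}(z)}\Big)
\le\frac{Cr\lambda(r)}{\rho(z)}(\|w\|_t+\|\rho f\|_t).\tag{2.8}
$$

Suppose first that $\rho f$ is bounded. By (2.1) and (2.8), $DS_{h_j}w$ converges locally uniformly in $\mathcal O$, while $S_{h_j}w\to w$. Hence $Dw$ exists, and summing (2.8) gives the second line of (2.7). Consider the averages

$$
w_h:=\frac1h\int_0^hS_rw\,dr=G_0\Big(\frac{w-S_hw}h\Big).\tag{2.9}
$$

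They and their gradients are jointly continuous by Lemma 2.2(iii). By (2.7), $w_h\to w$ and $Dw_h\to Dw$ uniformly on each set $\{\rho\ge1/n\}$. Thus $w$ and $Dw$ are continuous in $\mathcal O$.

For general $f$, the qualitative assertions follow by working in subdomains on which $f$ is bounded. Summing (2.8) then gives (2.7) as before. ∎

**Lemma 2.5.** *If $w$ has source $f$ in $\mathcal O$ and $z\in\mathcal O$, then $w(Z_s)\to w(Z_\tau)$ as $s\uparrow\tau$, $\mathbb P_z$-almost surely.*

*Proof.* Let $\xi=w(Z_\tau)+\int_t^\tau f(Z_r)\,dr$. In the augmented filtration of $W$, the martingale $m_s=\mathbb E_z[\xi\mid\mathcal F_s^W]$ has a continuous version, and $m_\tau=\xi$. By the Markov property and the continuity of $w$ in $\mathcal O$, almost surely $m_s=w(Z_s)+\int_t^sf(Z_r)\,dr$ for all $s<\tau$. Let $s\uparrow\tau$. ∎

The next estimate replaces the global gradient bound used in [3].

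**Proposition 2.6.** *Let $w=R\psi+Gf$ with $\psi\in B_b(\Sigma)$ and $f\in\mathcal X^0$. For $0\le t\le T$ and $0<h\le T$,*

$$
\begin{aligned}
N_t^0(w-S_hw)&\le4h\,(\|\psi\|+N_t^0(f)),\\
N_t^0(|Dw-DS_hw|)&\le32\,\omega(h)(\|\psi\|+N_t^0(f)).
\end{aligned}
$$

*Proof.* Only times in $[t,T]$ enter the argument. Split $\psi$ and $f$ into positive and negative parts and normalize. It is then enough to prove the bounds $2h$ and $16\omega(h)$ when $f\ge0$ and $0\le w\le1$.

Fix $0<r\le T$. By (2.5), $K_rw\le w$, so $g=w-K_rw$ takes values in $[0,1]$. Every Borel $\varphi$ with values in $[0,1]$ satisfies $0\le S_r\varphi-K_r\varphi\le p_r$. Using this for $w$ and for $g$, together with (2.4), we find
$$|w-S_rw|\le g+p_r,\qquad S_r|w-S_rw|\le K_rg+p_r+p_{2r}.$$
The potentials of the terms on the right telescope:
$$Gg=\int_0^rK_sw\,ds\le r,\qquad GK_rg=\int_r^{2r}K_sw\,ds\le r,\qquad Gp_r=\int_0^rK_s1\,ds\le r.$$
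Likewise $Gp_{2r}\le2r$. This proves the first bound, and also
$$G\big(S_r|w-S_rw|\big)\le4r.$$

For each starting point, $G$ is integration against a measure of mass at most $T$. Since $I$ is concave and $I(0)=0$, Jensen's inequality gives $G(I\circ\varphi)\le T\,I(G\varphi/T)$ for $\varphi\ge0$. As $|w-S_rw|\le1$, Lemma 2.2(ii) yields
$$G|DS_rw-DS_{2r}w|\le2\lambda(r)\,T\,I(4r/T)\le8r\lambda(r)\sqrt{\log(eT/r)}.$$

By Proposition 2.4, $Dw-DS_hw=\sum_{j\ge1}(DS_{h_j}w-DS_{2h_j}w)$ in $\mathcal O$. Summing and using (2.1), we obtain $G|Dw-DS_hw|\le16\omega(h)$. ∎

**Corollary 2.7.** *For every $\varepsilon>0$ there are $\beta$ and $C_\varepsilon$, independent of $\mathcal O$, with the following property. For $\kappa\in\{0,1\}$, $f\in\mathcal X^\kappa$ and $\psi\in B_b(\Sigma)$, the function $w=R\psi+Gf$ satisfies*
$$\big\||w|+|Dw|\big\|_{\kappa,\beta}\le\varepsilon\|f\|_{\kappa,\beta}+C_\varepsilon\|\psi\|.$$

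*Proof.* Write $w=(w-S_hw)+S_hw$, and note that $\|w\|_t\le\|\psi\|+N^0_t(f)$. Propositions 2.4 and 2.6 control the first term, and Lemma 2.2(i) controls the second:
$$
N_t^\kappa(|w|+|Dw|)\le C(h+\omega(h))\big(\|\psi\|+N_t^\kappa(f)\big)+2T(1+\lambda(h))\big(\|\psi\|+N_{t+h}^\kappa(f)\big).
$$
After multiplication by $e^{-\beta(T-t)}$, the coefficient of $\|f\|_{\kappa,\beta}$ is at most
$$C(h+\omega(h))+2T(1+\lambda(h))e^{-\beta h}.$$
Choose $h$ small and then $\beta$ large. ∎

## 3. Mild solutions of HJB equations

We now solve (1.1) on an arbitrary domain $\mathcal O$.

**Hypothesis 3.1.** The datum $\psi$ belongs to $B_b(\Sigma)$. The function $F:\mathcal O\times\mathbb R\times H\to\mathbb R$ is Borel, $F_0=F(\cdot,0,0)$ is bounded, and for some $L>0$,
$$|F(z,y,p)-F(z,y',p')|\le L(|y-y'|+|p-p'|).$$

We write $\Gamma=\|\psi\|+\|F_0\|$.

**Definition 3.2.** A function $v\in B_b(\Sigma)$ is a *mild solution* of (1.1) if $Dv$ exists and is locally bounded in $\mathcal O$, and for every $z\in\Sigma$,

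$$
v(z)=\mathbb E_z\Big[\psi(Z_\tau)+\int_t^\tau F\big(Z_s,v(Z_s),Dv(Z_s)\big)\,ds\Big].\tag{3.1}
$$

The integral and the expectation are required to converge absolutely.

No rate of growth of $Dv$ at the boundary is prescribed.

**Theorem 3.3.** *Assume Hypotheses 2.1 and 3.1, and let $\mathcal O$ be any relatively open subset of $[0,T)\times H$. Then (1.1) has exactly one mild solution $v$. It has the following properties.*

*(i) The functions $v$ and $Dv$ are continuous in $\mathcal O$.*

*(ii) With $C$ independent of $\mathcal O$, for all $z\in\mathcal O$,*
$$|v(z)|+\mathbb E_z\int_t^\tau|Dv(Z_s)|\,ds\le C\Gamma,\qquad|Dv(z)|\le C\Gamma\,\frac{\eta(\rho(z))}{\rho(z)}.$$
*In particular $|Dv|\le C\Gamma\rho^{-\delta}$ if $\lambda(t)=ct^{-\delta}$ with $\delta\in(0,1)$.*

*(iii) For every $z\in\mathcal O$, $v(Z_s)\to\psi(Z_\tau)$ as $s\uparrow\tau$, $\mathbb P_z$-almost surely.*

*(iv) Let $z_n=(t_n,x_n)\in\mathcal O$ converge to $z_0\notin\mathcal O$, with $\mathbb E_{z_n}[\tau-t_n]\to0$. The latter is automatic if $t_n\to T$. If the restriction of $\psi$ to $\Sigma\setminus\mathcal O$ is continuous at $z_0$, then $v(z_n)\to\psi(z_0)$.*

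*Proof.* **Existence.** Fix $\beta$ as in Corollary 2.7 with $\varepsilon=1/(2L)$. For $f\in\mathcal X^1$ put
$$w_f=R\psi+Gf,\qquad\Upsilon f=F(\cdot,w_f,Dw_f).$$
By the corollary,
$$\|\Upsilon f\|_{1,\beta}\le\tfrac12\|f\|_{1,\beta}+C\Gamma,\qquad\|\Upsilon f-\Upsilon g\|_{1,\beta}\le\tfrac12\|f-g\|_{1,\beta}.$$
So $\Upsilon$ has a fixed point $f\in\mathcal X^1$, with $N_0^1(f)\le C\Gamma$. The function $v=w_f$ is a mild solution.

**Properties.** Proposition 2.4 gives (i). The bound on $N_0^1(f)$ and Corollary 2.7 give the first estimate in (ii). The second follows from (2.7) and Lemma 2.2(i) with $h=\rho(z)$. Lemma 2.5 gives (iii).

For (iv), write $Dv=(Dv-DS_hv)+DS_hv$. Proposition 2.6 yields
$$G|f|(z_n)\le C\Gamma\big(\omega(h)+(1+\lambda(h))\,\mathbb E_{z_n}[\tau-t_n]\big).$$
Letting $n\to\infty$ and then $h\to0$ shows that $G|f|(z_n)\to0$. By (2.2), $Z_\tau$ tends to $z_0$ in probability under $\mathbb P_{z_n}$. Hence $R\psi(z_n)\to\psi(z_0)$.

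**Uniqueness.** Let $\tilde v$ be any mild solution, and put $\tilde f=F(\cdot,\tilde v,D\tilde v)$. We first show that $\tilde f\in\mathcal X^0$.

By Proposition 2.4, $D\tilde v$ is continuous. So $\mathcal O_n=\{z\in\mathcal O:|D\tilde v(z)|<n\}$ is a domain, and $\tilde f$ is bounded on it. Let $\tau_n$, $R_n$, $G_n$ be the objects associated with $\mathcal O_n$. By (2.5), $\tilde v=R_n\tilde v+G_n\tilde f$. Corollary 2.7, applied in $\mathcal O_n$ and with the seminorm of that domain, gives
$$\|\tilde f\|_{0,\beta}\le T\|F_0\|+\tfrac12\|\tilde f\|_{0,\beta}+C\|\tilde v\|.$$
The seminorm is finite. Therefore $G_n|\tilde f|\le C(\|F_0\|+\|\tilde v\|)$, with $C$ independent of $n$.

For $s<\tau$ the compact set $Z([t,s])$ lies in some $\mathcal O_n$, so $\tau_n\uparrow\tau$. Monotone convergence shows that $\tilde f\in\mathcal X^0$.

Now $v-\tilde v=G(f-\tilde f)$, and Corollary 2.7 in $\mathcal O$ gives
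$$\|f-\tilde f\|_{0,\beta}\le\tfrac12\|f-\tilde f\|_{0,\beta}<\infty.$$
Thus $G|f-\tilde f|=0$, and $v=\tilde v$. ∎

## 4. Half-spaces and sharpness of the hypotheses

Let $|\bar y|=1$ and $H_+=\{x:\langle x,\bar y\rangle>0\}$. Take $\mathcal O=[0,T)\times H_+$. Given $\phi\in B_b(H_+)$, let $\psi=\phi$ on $\{T\}\times H_+$ and $\psi=0$ elsewhere. Write $X^x$ for the process started at $(0,x)$, and set
$$P_r\varphi(x)=\mathbb E[\varphi(X_r^x);\ X_s^x\in H_+\text{ for all }s\in[0,r]].$$
Then (3.1) reads

$$
v(t,\cdot)=P_{T-t}\phi+\int_t^TP_{s-t}\big[F(s,\cdot,v(s,\cdot),Dv(s,\cdot))\big]\,ds.\tag{4.1}
$$

In the setting of [3], this is their equation (3.2) with time reversed, by [3, Proposition 2.11].

We now determine when the gradient is bounded up to the boundary. The use of coupling and survival probabilities for such bounds, as well as a planar counterexample, can be found in [14].

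**Theorem 4.1.** *Assume Hypothesis 2.1 with $\lambda(t)=ct^{-\delta}$ and $\delta\in(0,1)$. Let $v$ be the mild solution of the half-space problem above.*

*(i) Suppose that $\bar y$ is an eigenvector of $A^*$. Then, for all data satisfying Hypothesis 3.1 and all $t<T$, the function $v(t,\cdot)$ is Lipschitz on $H$ with constant at most $C\Gamma(T-t)^{-\delta}$.*

*(ii) Suppose that $\bar y$ is not an eigenvector of $A^*$. Then, for $F=0$ and $\phi=1$, we have $\sup_{x\in H_+}|Dv(t,x)|=\infty$ for every $t<T$ sufficiently close to $T$.*

*Proof.* Taking adjoints in $e^{rA}=Q_r^{1/2}(Q_r^{-1/2}e^{rA})$ gives

$$
|e^{rA^*}\bar y|\le\lambda(r)\langle Q_r\bar y,\bar y\rangle^{1/2}.\tag{4.2}
$$

(i) Let $A^*\bar y=\alpha\bar y$. We claim that for $|\varphi|\le1$, $x,k\in H$ and $0<r\le T$,

$$
|P_r\varphi(x+k)-P_r\varphi(x)|\le5\lambda(r)|k|.\tag{4.3}
$$

Put $g=\langle Q\bar y,\bar y\rangle\int_0^re^{-2\alpha s}ds$. By (4.2), $g>0$ and $g^{-1/2}\le\lambda(r)$. On $[0,r]$, the process $e^{-\alpha s}\langle X_s^x,\bar y\rangle$ is a time-changed Brownian motion of total variance $g$. Its minimum $m$ therefore has a density bounded by $g^{-1/2}$.

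The least $L^2$ norm of a control steering $k$ to zero in time $r$ is $|Q_r^{-1/2}e^{rA}k|$ (see [8, Appendix B]). So there is $\nu\in L^2(0,r;H)$ with $\|\nu\|_{L^2}\le\lambda(r)|k|$ such that
$$\zeta_s=e^{sA}k+\int_0^se^{(s-q)A}Q^{1/2}\nu_q\,dq$$
vanishes at $s=r$.

The process $X^x+\zeta$ is obtained from $X^{x+k}$ by shifting $W$ by $\int_0^\cdot\nu$. By the Cameron–Martin theorem, the expectations of any path functional bounded by $1$ differ by at most $\|\nu\|_{L^2}$ for these two processes.

Next, $X^x+\zeta$ and $X^x$ agree at time $r$, and
$$|e^{-\alpha s}\langle\zeta_s,\bar y\rangle|\le\varepsilon:=|k|(1+\sqrt g\,\lambda(r)).$$
If exactly one of them stays in $H_+$, then $|m|\le\varepsilon$. This has probability at most $2\varepsilon g^{-1/2}\le4\lambda(r)|k|$, and (4.3) follows.

Let $v_n=R\psi+G(\Upsilon^n0)$ be the Picard iterates from the proof of Theorem 3.3. They converge uniformly to $v$ and are bounded by $C\Gamma$. Suppose that $v_n(T-r,\cdot)$ has Lipschitz constant at most $\Lambda r^{-\delta}e^{\theta r}$ for all $r$. By (4.3), the Lipschitz constant of $v_{n+1}(T-r,\cdot)$ is at most
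$$
C\Gamma r^{-\delta}+C\Lambda\int_0^r(r-s)^{-\delta}s^{-\delta}e^{\theta s}ds
\le\big(C\Gamma+C'\Lambda\theta^{\delta-1}\big)r^{-\delta}e^{\theta r},
$$
where we split the integral at $r/2$. Choose $\theta$ with $C'\theta^{\delta-1}\le1/2$, and take $\Lambda=2C\Gamma$. The bound holds for $v_0$ by (4.3). It therefore holds for every $v_n$, and for $v$.

(ii) There is $k\in D(A)$ with $\langle k,\bar y\rangle=0$ and $\langle Ak,\bar y\rangle=1$. Otherwise $\langle A\,\cdot,\bar y\rangle$ would be a multiple of $\langle\cdot,\bar y\rangle$ on $D(A)$, making $\bar y$ an eigenvector of $A^*$. Choose $r_0\in(0,T]$ such that $s/2\le\langle e^{sA}k,\bar y\rangle\le2s$ on $[0,r_0]$. Fix $0<r\le r_0$, and note that $v(T-r,\cdot)=P_r1$.

For fixed $n$, the Gaussian variable $\langle X_s^{nk},\bar y\rangle$ has mean $O(s)$ as $s\to0$. By (4.2), its standard deviation is at least a positive multiple of $s^\delta$. It is thus negative with probability tending to $1/2$. By Blumenthal's zero-one law, it is almost surely negative at some time before $r$. Consequently
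$$\lim_{\varepsilon\downarrow0}P_r1(nk+\varepsilon\bar y)=0\quad\text{for every }n.$$

For fixed $\varepsilon>0$, the path $\langle X_s^{\varepsilon\bar y},\bar y\rangle$ is continuous and starts at $\varepsilon$. Adding $ns/2$ makes it positive on $[0,r]$ for large $n$. Consequently
$$\lim_{n\to\infty}P_r1(nk+\varepsilon\bar y)=1\quad\text{for every }\varepsilon>0.$$

If $|DP_r1|\le\Lambda$ on $H_+$, the first limit gives $P_r1(nk+\varepsilon\bar y)\le\Lambda\varepsilon$. This contradicts the second limit when $\Lambda\varepsilon<1$. ∎

**Remark 4.2.** Theorems 3.3 and 4.1(i) together contain [3, Theorem 3.3]. They also show that its conclusion needs none of the following: that $\bar y$ be an eigenvector of $A$ or of $Q$, that $Q$ commute with $e^{tA}$, or that $Q$ have finite trace. By Theorem 4.1(ii), the solution space of [3] is too small for every half-space of this form whose normal is not an eigenvector of $A^*$.

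On the whole space, integrability of $\lambda$ is enough for the bound (1.2) when $F=0$, by Lemma 2.2(i). On domains it is not.

**Proposition 4.3.** *Let $T=1$ and $\dim H=\infty$. There are commuting self-adjoint operators $A$ and $Q$, with $Q$ of trace class, that satisfy Hypothesis 2.1 except that the integral condition on $\lambda$ is replaced by*
$$\int_0^1\lambda(t)(\log(e/t))^\vartheta\,dt<\infty\quad\text{for all }\vartheta\in[0,1/2),$$
*and for which the following holds. For some time-independent domain and some $\psi$ with $|\psi|\le1$, the solution $v=R\psi$ of the equation with $F=0$ satisfies $\sup_zG|Dv|(z)=\infty$.*

*Proof.* Let $(e_k)_{k\ge0}$ be an orthonormal basis, with coordinates $x_k$. For $k\ge1$ put
$$r_k=2^k,\qquad\alpha_k=2e^{r_k^2/2},\qquad\sigma_k=\frac{r_k}{k\alpha_k}.$$
Define $Ae_0=0$, $Qe_0=e_0$, $Ae_k=-\alpha_ke_k$ and $Qe_k=2\alpha_k\sigma_k^2e_k$. Then $Q$ has finite trace, and we may take
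$$\lambda(t)=t^{-1/2}+\sum_{k\ge1}\sigma_k^{-1}(e^{2\alpha_kt}-1)^{-1/2}.$$
Substituting $s=\alpha_kt$ shows that the $k$-th term contributes at most $Ckr_k^{2\vartheta-1}$ to the integral. These bounds are summable.

The open sets $O_k=\{|x_0-3k|<1,\ |x_k|<\sigma_kr_k\}$ are at positive distance from one another. Let $\mathcal O=[0,1)\times\bigcup_kO_k$. Put $\Psi(y)=e^{y^2/2}$ and $\Phi(y)=\int_0^y\Psi$. Define $\psi(t,x)=\Phi(x_k/\sigma_k)/\Phi(r_k)$ for $x\in\overline{O_k}$, and $\psi=0$ elsewhere.

The process $\xi=\langle X,e_k\rangle/\sigma_k$ has generator $\alpha_k(\partial_y^2-y\partial_y)$. This operator sends $\Phi$ to $0$ and $\Psi$ to $\alpha_k\Psi$. In particular $v=\psi$.

Start at $(0,3ke_0)$, and let $\theta$ be the minimum of $1$ and the exit time of $\xi$ from $(-r_k,r_k)$. Then
$$\alpha_k\mathbb E\int_0^\theta\Psi(\xi_s)\,ds=\mathbb E\Psi(\xi_\theta)-1.$$
Since $1\le\Psi\le\alpha_k/2$ on $[-r_k,r_k]$, this gives $\mathbb E\theta\le1/2$. Hence $\mathbb P(\theta<1)\ge1/2$, and the right side is at least
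$$\tfrac12(\Psi(r_k)-1)=\tfrac12\int_0^{r_k}y\Psi(y)\,dy\ge\tfrac14r_k\Phi(r_k).$$
The last step uses that $\Psi$ is increasing on $[0,r_k]$.

The coordinate $\langle X,e_0\rangle$ is a Brownian motion independent of $\xi$. It stays in $(3k-1,3k+1)$ up to time $1$ with a probability $c_0>0$ independent of $k$. On $O_k$ we have $|Dv|=\Psi(x_k/\sigma_k)/(\sigma_k\Phi(r_k))$. Therefore
$$G|Dv|(0,3ke_0)\ge\frac{c_0r_k}{4\alpha_k\sigma_k}=\frac{c_0k}4.\qquad∎$$

## 5. Application to a control problem with exit time

Let $\mathcal O$ again be any domain. Let $W$ be a cylindrical Wiener process with respect to a filtration $(\mathcal F_s)$ satisfying the usual conditions. Admissible controls are the progressively measurable processes $u$ with values in a Polish space $U$.

**Hypothesis 5.1.** The functions $b:\Sigma\times U\to H$ and $\ell:\mathcal O\times U\to\mathbb R$ are bounded and Borel. They are continuous in $z$, uniformly in $u$. The function $b$ is Lipschitz in $x$, uniformly in $(t,u)$. The exit cost $\psi$ belongs to $B_b(\Sigma)$.

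For each $z=(t,x)$ and each admissible control, the equation
$$dY_s=[AY_s+b(s,Y_s,u_s)]\,ds+Q^{1/2}dW_s,\qquad Y_t=x,$$
has a pathwise unique continuous mild solution. Write $\hat Z_s=(s,Y_s)$, and let $\hat\tau$ be the exit time of $\hat Z$ from $\mathcal O$. The cost and the value function are
$$J(z,u)=\mathbb E\Big[\int_t^{\hat\tau}\ell(\hat Z_s,u_s)\,ds+\psi(\hat Z_{\hat\tau})\Big],\qquad V(z)=\inf_uJ(z,u).$$
Set
$$F_{CV}(z,p,u)=\langle p,b(z,u)\rangle+\ell(z,u),\qquad F(z,p)=\inf_{u\in U}F_{CV}(z,p,u).$$
The functions $F_{CV}(\cdot,\cdot,u)$ are equicontinuous and uniformly Lipschitz in $p$. So $F$ is continuous and satisfies Hypothesis 3.1.

For the next three results, fix $z\in\mathcal O$ and a control. Write $b_s=b(\hat Z_s,u_s)$, and let $\bar b>0$ be a bound for $|b|$. The domains
$$\mathcal U_n=\{z'\in\Sigma:\operatorname{dist}(z',\{\rho<1/n\})>1/n\}$$
increase to $\mathcal O$, and $\overline{\mathcal U_n}\subset\{\rho\ge1/n\}\subset\mathcal O$. We take $n$ so large that $z\in\mathcal U_n$. The exit times $\sigma_n$ of $\hat Z$ from $\mathcal U_n$ satisfy $\sigma_n<\hat\tau$ and $\sigma_n\uparrow\hat\tau$. Put
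$$\mu_n(f)=\mathbb E\int_t^{\sigma_n}f(\hat Z_s)\,ds,\qquad\mu(f)=\mathbb E\int_t^{\hat\tau}f(\hat Z_s)\,ds.$$

**Lemma 5.2.** *Let $w$ have source $f$ in $\mathcal O$, with $\rho f$ bounded. Then*
$$M_s^w=w(\hat Z_s)+\int_t^s\big[f(\hat Z_r)-\langle Dw(\hat Z_r),b_r\rangle\big]\,dr,$$
*stopped at $\sigma_n$, is a bounded continuous martingale.*

*Proof.* Boundedness and continuity follow from Proposition 2.4.

*Step 1: the whole space.* For $t\le s<r\le T$ and $\varphi\in B_b(H)$, we claim that
$$\mathbb E[\varphi(Y_r)\mid\mathcal F_s]=T_{r-s}\varphi(Y_s)+\mathbb E\Big[\int_s^r\langle DT_{r-q}\varphi(Y_q),b_q\rangle\,dq\ \Big|\ \mathcal F_s\Big].$$
For $\varphi=e^{i\langle k,\cdot\rangle}$ we have $T_{r-q}\varphi(Y_q)=\exp(i\chi_q-\frac12\langle Q_{r-q}k,k\rangle)$, where $\chi_q=\langle k,e^{(r-q)A}Y_q\rangle$. The mild equation gives
$$d\chi_q=\langle e^{(r-q)A^*}k,\ b_q\,dq+Q^{1/2}dW_q\rangle,$$
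so the claim follows from the scalar Itô formula. By (2.3) and the integrability of $\lambda$, the claim is stable under bounded pointwise limits of $\varphi$. The monotone class theorem extends it to $B_b(H)$.

Take $\varphi=g(r,\cdot)$ with $g\in B_b(\Sigma)$, and integrate over $r\in(s,T)$. This shows that $M^{G_0g}$, formed with the source $g$, is a martingale on $[t,T]$.

*Step 2: the case $f=0$.* Apply Step 1 to the averages $w_h$ in (2.9). By Proposition 2.4, uniformly on $\overline{\mathcal U_n}$,
$$w_h\to w,\qquad Dw_h\to Dw,\qquad(w-S_hw)/h\to0.$$
Thus the stopped martingales converge uniformly to $M^w_{\cdot\wedge\sigma_n}$.

*Step 3: general $f$.* The function $g=f\mathbf 1_{\mathcal U_n}$ is bounded, and $w-G_0g$ has source zero in $\mathcal U_n$. Step 2, applied in the domain $\mathcal U_n$, shows that $M^w-M^{G_0g}$ is a martingale when stopped along a sequence of times increasing to $\sigma_n$. Bounded convergence and Step 1 finish the proof. ∎

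The next lemma transfers our estimates from the uncontrolled process to the controlled one. Part (iii) uses a Feynman–Kac penalization, a standard device that also appears in [6].

**Lemma 5.3.** *(i) For every $f\in\mathcal X^1$, $\mu(|f|)\le C\,N_0^0(f)$.*

*(ii) Let $w_k=R\psi_k+Gf_k$, with $\psi_k\in B_b(\Sigma)$, $f_k\in\mathcal X^1$ and $\sup_k(\|\psi_k\|+N_0^0(f_k))<\infty$. If $w_k\to0$ pointwise on $\Sigma$, then $\mu(|Dw_k|)\to0$.*

*(iii) Let $\mathcal V_k\subset\mathcal O$ be open. Suppose that $\mathbb P_{z'}(Z\text{ meets }\mathcal V_k\text{ before }\tau)\to0$ for every $z'\in\mathcal O$. Then $\mathbb P(\hat Z\text{ meets }\mathcal V_k\text{ before }\hat\tau)\to0$.*

*Proof.* (i) We may assume $f\ge0$. Put $\mathcal Bf=\bar b\,|DGf|$. Since $Gf\ge0$, Lemma 5.2 gives
$$\mu_n(f)\le Gf(z)+\mu_n(\mathcal Bf).$$
By Corollary 2.7, there is $\beta$ such that $\|\mathcal Bg\|_{\kappa,\beta}\le\frac12\|g\|_{\kappa,\beta}$ for all $g\in\mathcal X^1$ and both values of $\kappa$. Iterating, and using $\rho\ge1/n$ on $\mathcal U_n$, we get
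$$
\mu_n(f)\le\sum_{j<m}G\mathcal B^jf(z)+nT\|\rho\,\mathcal B^mf\|
\le2e^{\beta T}N_0^0(f)+nTe^{\beta T}2^{-m}\|f\|_{1,\beta}.
$$
Let $m\to\infty$ and then $n\to\infty$.

(ii) The function $|Dw_k-DS_hw_k|$ belongs to $\mathcal X^1$. By (i), Proposition 2.6 and Lemma 2.2(i),
$$\mu(|Dw_k|)\le C\omega(h)\big(\|\psi_k\|+N_0^0(f_k)\big)+\lambda(h)\,\mu\big((S_h(w_k^2))^{1/2}\big).$$
For fixed $h$, the last term tends to zero by dominated convergence. Then let $h\to0$.

(iii) A continuous path that meets $\mathcal V_k$ before its exit time spends positive time there before exiting. So we can choose $c_k>0$ such that $\Theta_s=\exp(-c_k\int_t^s\mathbf 1_{\mathcal V_k}(\hat Z_r)\,dr)$ satisfies
$$\mathbb P(\hat Z\text{ meets }\mathcal V_k\text{ before }\hat\tau)\le\mathbb E[1-\Theta_{\hat\tau}]+1/k.$$

For $z'=(t',x')\in\Sigma$, define
$$w_k(z')=\mathbb E_{z'}\Big[1-\exp\Big(-c_k\int_{t'}^\tau\mathbf 1_{\mathcal V_k}(Z_r)\,dr\Big)\Big].$$
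By assumption $w_k\to0$ pointwise. The Markov property gives $w_k=Gf_k$, where $f_k=c_k\mathbf 1_{\mathcal V_k}(1-w_k)$ is bounded and nonnegative. In particular $N_0^0(f_k)\le1$, so (ii) applies.

By Lemma 5.2 and the product rule,
$$\Theta_s\big(1-w_k(\hat Z_s)\big)+\int_t^s\Theta_r\langle Dw_k(\hat Z_r),b_r\rangle\,dr$$
is a martingale when stopped at $\sigma_n$. Take expectations, use $w_k\ge0$, and let $n\to\infty$. This gives
$$\mathbb E[1-\Theta_{\hat\tau}]\le w_k(z)+\bar b\,\mu(|Dw_k|),$$
and the right side tends to zero. ∎

**Proposition 5.4 (Dynkin formula).** *Let $w=R\psi+Gf$ with $\psi\in B_b(\Sigma)$ and $f\in\mathcal X^1$. Then $\mu(|f|+|Dw|)<\infty$, and*

$$
w(z)=\mathbb E\Big[\psi(\hat Z_{\hat\tau})+\int_t^{\hat\tau}\big(f(\hat Z_s)-\langle Dw(\hat Z_s),b_s\rangle\big)\,ds\Big].\tag{5.1}
$$

*Proof.* Integrability follows from Corollary 2.7 and Lemma 5.3(i).

Assume first that $\psi\in C_b(\Sigma)$. For $\varepsilon>0$, consider the decreasing open sets
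$$\mathcal V_k=\{z'\in\mathcal O:|w(z')-\psi(z')|>\varepsilon\}\setminus\overline{\mathcal U_k}.$$
Start $Z$ at any point of $\mathcal O$. By Lemma 2.5, almost surely $|w-\psi|(Z_s)\le\varepsilon$ on some interval $(s_0,\tau)$. The path up to $s_0$ is compact, so it lies in some $\mathcal U_k$. The assumption of Lemma 5.3(iii) therefore holds.

It follows that, almost surely, $\hat Z$ avoids some $\mathcal V_k$ before $\hat\tau$. Just before $\hat\tau$ it is outside $\overline{\mathcal U_k}$, and so $|w-\psi|(\hat Z_s)\le\varepsilon$ there. Since $\varepsilon$ is arbitrary, $w(\hat Z_{\sigma_n})\to\psi(\hat Z_{\hat\tau})$ almost surely. Letting $n\to\infty$ in Lemma 5.2 proves (5.1).

By linearity, it remains to treat $f=0$ and Borel $\psi$. By Lemma 5.3(ii), the space of those $\psi$ for which (5.1) holds is closed under bounded pointwise convergence. It contains $C_b(\Sigma)$, and hence all of $B_b(\Sigma)$. ∎

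**Theorem 5.5 (Verification).** *Assume Hypotheses 2.1 and 5.1. Let $\mathcal O$ be any domain, and let $v$ be the mild solution of (1.1) with the Hamiltonian above. Put*
$$\Delta(z,u)=F_{CV}(z,Dv(z),u)-F(z,Dv(z))\ge0.$$
*For every $z\in\mathcal O$ and every admissible control,*

$$
J(z,u)=v(z)+\mathbb E\int_t^{\hat\tau}\Delta(\hat Z_s,u_s)\,ds.\tag{5.2}
$$

*Moreover $V=v$. In particular, $V$ and $DV$ are continuous in $\mathcal O$. A control $u$ is optimal at $z$ if and only if, almost surely and for almost every $s\in[t,\hat\tau)$,*
$$u_s\in\operatorname*{arg\,min}_{u'\in U}F_{CV}\big(\hat Z_s,Dv(\hat Z_s),u'\big).$$

*Proof.* The source $F(\cdot,Dv)$ belongs to $\mathcal X^1$, by the proof of Theorem 3.3. So (5.2) follows from Proposition 5.4, and it gives $v\le V$.

For the reverse inequality, fix $\varepsilon>0$. The functions $\Delta(\cdot,u)$, $u\in U$, are equicontinuous at each point of $\mathcal O$, and their infimum is zero. Hence countably many of the open sets $\{\Delta(\cdot,u)<\varepsilon\}$ cover $\mathcal O$. This gives a countably valued Borel map $\pi:\Sigma\to U$ with $\Delta(z',\pi(z'))<\varepsilon$ on $\mathcal O$.

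We build a control recursively, starting from $\theta_0=t$. From time $\theta_k$, use the constant value $\pi_k=\pi(\hat Z_{\theta_k})$. Keep it until the first time $\theta_{k+1}\ge\theta_k$ at which $\hat Z$ is outside the open set $\{z'\in\mathcal O:\Delta(z',\pi_k)<2\varepsilon\}$. After $\theta_\infty=\lim_k\theta_k$, use any fixed value. The $\theta_k$ are stopping times, and the control is admissible. By pathwise uniqueness, its state agrees with the recursively constructed one.

Clearly $\theta_\infty\le\hat\tau$. If the inequality were strict, $\hat Z_{\theta_k}$ would converge to a point of $\mathcal O$, while
$$\Delta(\hat Z_{\theta_{k+1}},\pi_k)-\Delta(\hat Z_{\theta_k},\pi_k)>\varepsilon\quad\text{for all }k.$$
This contradicts equicontinuity. Thus $\Delta(\hat Z_s,u_s)<2\varepsilon$ on $[t,\hat\tau)$, and (5.2) gives $V(z)\le v(z)+2\varepsilon T$.

Therefore $V=v$ in $\mathcal O$. Outside $\mathcal O$ both functions equal $\psi$. The characterization of optimal controls now follows from (5.2). ∎

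In particular, any Borel selection of the minimizers is an optimal feedback whenever its closed loop equation has an adapted mild solution.

**Example 5.6.** We take up the spatial growth model from the end of [3]. Let $H=L^2(\mathbf S^1)$ and $A=\partial_\xi^2+m(\xi)$, with $m$ bounded and measurable. Let $Q=(c-A)^{-\vartheta}$, where $c>\sup m$ and $0\le\vartheta<1$. The eigenvalues of $c-A$ grow like $k^2$. Diagonalization shows that Hypothesis 2.1 holds with any $\gamma\in(0,1/2)$ and $\lambda(t)=Ct^{-(1+\vartheta)/2}$.

Let consumption range over $U=\{u\in H:0\le u\le u_{\max}\}$, and set $b(z,u)=-u$. Given arcs $E_1,\dots,E_n$ of the circle, stop the system as soon as one of these regions has exhausted its capital:
$$\mathcal O=[0,T)\times\Big\{x\in H:\int_{E_i}x(\xi)\,d\xi>0\ \text{ for }i=1,\dots,n\Big\}.$$
For all costs satisfying Hypothesis 5.1, the value function is the unique mild solution of (1.1), and it is continuously differentiable in $x$ on $\mathcal O$. Even the case of one proper arc lies outside [3], because its indicator does not belong to $D(A^*)$.
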